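# Polynomial Interference Decoding for the 3-Way Relay Channel with Instantaneous Relaying

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a new single-letter achievable rate region for the 3-user discrete memoryless multi-way relay channel with circular message exchange and instantaneous relaying. It contains the Han-Kobayashi region of Matthiesen and Jorswieck and uses restricted (non-adaptive) encoders. On a family of channels with large alphabets, it approaches the capacity region and asymptotically doubles the Han-Kobayashi sum rate, even when the latter is optimized over all relay mappings. For restricted encoders, no larger gain is possible: for every channel and relay mapping, the Han-Kobayashi region contains the restricted capacity region scaled by one half.

## I. INTRODUCTION

We consider three users that exchange messages in a circle through a relay, without direct links. This is an instance of the discrete memoryless multi-way relay channel (DM-MWRC), whose Gaussian version is treated in [2]. The relay is instantaneous, i.e., it applies a fixed function to each received symbol.

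Matthiesen and Jorswieck [1] view this network as an interference channel (IC) with receiver message side information and adapt Han-Kobayashi (HK) coding [3] to it. Resource allocation for rate splitting in this network is studied in [4], but we know of no larger single-letter region stated for the model. For the related cyclic Gaussian IC with weak interference, HK coding is within a constant gap of capacity [5]. On the other hand, it is shown in [6] that two-letter codes beat the HK region on some binary 2-user ICs. The gains in weighted sum rate tabulated there are below two percent.

Algebraic codes, going back to [7], are another source of gains. In [8], a receiver of a 3-user IC decodes the sum of two interfering codewords. In our channel, one of these two codewords is the receiver's own, so decoding their sum amounts to decoding the other one. We use *products* of codewords instead. Products of algebraic-geometry codewords of low degree again have low degree, a property we borrow from secure multi-party computation [9].

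We first derive a single-letter region in which receivers exploit polynomial functions of the codewords. Then, we show that no code with restricted encoders exceeds the region of [1] by more than a factor of two in any direction. Time division alone would only give a factor of three. Finally, we construct channels on which the new region approaches the factor two in sum rate.

Our notation follows [10].

## II. SYSTEM MODEL

User indices $k\in\mathcal K=\{1,2,3\}$ are taken modulo 3. The messages $M_k$ are independent and uniform on $[1:2^{nR_k}]$, and user $k+1$ decodes $M_k$ from $(M_{k+1},Y_{k+1}^n)$. In the notation of [1], $q(k)=k+1$ and $l(k)=k-1$. The opposite direction follows by relabeling. We write $R_\Sigma=R_1+R_2+R_3$.

The channel has finite alphabets and consists of an uplink $p(y_0|x_1,x_2,x_3)$ and a downlink $p(y_1,y_2,y_3|x_0)$. The relay sends $x_{0i}=f(y_{0i})$.

An encoder is *restricted* if $X_k^n$ depends only on $M_k$, and *adaptive* if $X_{ki}$ may also depend on $Y_k^{i-1}$. For a fixed $f$, the corresponding capacity regions under vanishing average error probability are $\mathcal C_r(f)\subseteq\mathcal C(f)$.

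For a pmf $p(q)\prod_k p(u_k,x_k|q)$, let

$$
\begin{aligned}
A_k&=I(X_k;Y_{k+1}|U_k,U_{k-1},X_{k+1},Q),\\
B_k&=I(X_k;Y_{k+1}|U_{k-1},X_{k+1},Q),\\
C_k&=I(X_k,U_{k-1};Y_{k+1}|U_k,X_{k+1},Q),\\
D_k&=I(X_k,U_{k-1};Y_{k+1}|X_{k+1},Q).
\end{aligned}\tag{1}
$$

By [1, Theorem 1], whose proof keeps $f$ fixed and uses restricted encoders, a rate triple is in $\mathcal C_r(f)$ if, for all $k$,

$$
\begin{aligned}
R_k&<B_k,\\
R_k+R_{k+1}&<A_k+D_{k+1},\\
R_\Sigma&<A_k+C_{k+1}+D_{k-1},\\
R_k+R_\Sigma&<A_k+C_{k+1}+C_{k-1}+D_k,\\
R_\Sigma&<C_1+C_2+C_3.
\end{aligned}\tag{2}
$$

Let $\mathcal R_{\rm HK}(f)$ be the closure of the set of nonnegative triples that satisfy (2), with $\le$ in place of $<$, for some such pmf. We allow arbitrary finite auxiliary alphabets.

## III. MAIN RESULTS & PROOFS

We add an algebraic layer to the HK scheme. Let $\mathbb F$ be a finite field whose size is a square, and let $\gamma=1/(\sqrt{|\mathbb F|}-1)$. User $k$ has a uniform random vector $T_k$ over $\mathbb F$, possibly empty, and the joint pmf is

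$$p(q)\prod_k p(t_k)\,p(u_k|q)\,p(x_k|t_k,u_k,q).\tag{3}$$

Each coordinate $j$ of $(T_1,T_2,T_3)$ is assigned a *level* $\rho_j\in[0,1]$, which is roughly the rate of the code used on it.

The receiver of $M_k$ is assigned a vector $W_k$ of polynomials in these coordinates. Give coordinate $j$ the weight $\rho_j+2\gamma$, and let $\kappa_k$ be $\log|\mathbb F|$ times the sum of the weighted degrees of the entries of $W_k$. Constants have degree zero. The gain from $W_k$ is

$$G_k=I(W_k;Y_{k+1}|T_k,X_k,U_{k-1},T_{k+1},X_{k+1},Q)-\kappa_k .$$

Coding the $T_k$ also has a price. Draw an independent $\xi$ uniformly from $[0,1]$, and obtain $\tilde T_k$ from $(T_k,T_{k-1})$ by erasing all coordinates of level below $\xi$. For a subcollection $V$ of $(U_k,U_{k-1})$, put $Z=(V,X_{k+1},Q)$ and

$$\Delta_k(V)=\max_S\,\big[I(S;Y_{k+1}|Z)-I(S;\tilde T_k|Z)\big],\tag{4}$$

where $S$ is the output of an arbitrary channel with input $(T_k,T_{k-1},Z)$. This has the form of a secrecy rate [11]. By the support lemma [10, Appendix C], $|\mathcal S|\le|\mathcal T_k||\mathcal T_{k-1}|$ suffices.

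*Theorem 1:* For every DM-MWRC and relay mapping $f$, a rate triple is in $\mathcal C_r(f)$ if, for some choice of $\mathbb F$, the pmf (3), the levels, and the $W_k$, it satisfies (2) with $A_k,\dots,D_k$ replaced by

$$
\begin{aligned}
A_k'&=A_k+G_k-\Delta_k(U_k,U_{k-1}), & B_k'&=B_k+G_k-\Delta_k(U_{k-1}),\\
C_k'&=C_k+G_k-\Delta_k(U_k), & D_k'&=D_k+G_k-\Delta_k(\emptyset).
\end{aligned}
$$

*Corollary 1 (HK coding):* The region in Theorem 1 contains that of [1, Theorem 1].

*Proof:* If all $T_k$ and $W_k$ are empty, then $G_k=\Delta_k(V)=0$. ∎

*Corollary 2 (No rate splitting):* For constant $Q$ and $U_1,U_2,U_3$, a rate triple is in $\mathcal C_r(f)$ if, for all $k$,

$$R_k<I(T_k,X_k,W_k;Y_{k+1}|T_{k+1},X_{k+1})-\kappa_k-\Delta_k(\emptyset).$$

*Proof:* The four primed quantities with index $k$ all equal the right-hand side. ∎

The next two theorems determine the largest possible gain over [1] with restricted encoders.

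*Theorem 2:* For every DM-MWRC and every $f$, $\ \mathcal C_r(f)\subseteq 2\,\mathcal R_{\rm HK}(f)$.

*Theorem 3:* For every integer $L\ge2$, there are a DM-MWRC and a number $c>0$ such that:

1) for a suitable $f$, Theorem 1 achieves all triples with $R_k<(L-1)c$ for all $k$;
2) for every $f$, all triples in $\mathcal C(f)$ satisfy $R_k\le(L+1)c$ for all $k$;
3) for every $f$, all triples in $\mathcal R_{\rm HK}(f)$ satisfy $R_\Sigma\le(\frac32L+13)c$.

The ratio $3(L-1)/(\frac32L+13)$ tends to 2. Hence, the constant in Theorem 2 is optimal, and Theorem 1 approaches it. Theorem 3 is proved in Section IV.

We will use the Csiszár sum identity [10] in its telescoping form

$$H(Y^n|Z^n)-H(\tilde Y^n|Z^n)=\sum_{i=1}^n\big[H(Y_i|S_i)-H(\tilde Y_i|S_i)\big],\tag{5}$$

where $S_i=(Y^{i-1},\tilde Y_{i+1}^n,Z^n)$. The proof of Theorem 1 rests on the following lemma.

*Lemma 1:* Let $(T,Z,Y)$ be finite random variables, where $T$ is a uniform vector over $\mathbb F$ with levels $\rho_j$ and is independent of $Z$. Define $\tilde T$ and $\Delta$ from $(T,Z,Y)$ as in (4). Suppose that:

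- the coordinate sequences of $T^n$ are independent, and the $j$-th is uniform on every set of at most $\rho_jn+1$ positions;
- $Z^n$ is independent of $T^n$, and each $Z_i$ is distributed as $Z$;
- $Y^n$ is the output of the memoryless channel $p(y|t,z)$ with input $(T^n,Z^n)$.

Then, $H(Y^n|Z^n)\ge nH(Y|Z)-n\Delta-o(n)$.

*Proof:* Generate $\tilde T^n$ with independent $\xi_1,\dots,\xi_n$, and apply (5) with $\tilde Y=\tilde T$. Since $S_i-(T_i,Z_i)-(Y_i,\tilde T_i)$ is a Markov chain, each summand is at least $H(Y|Z)-H(\tilde T)-\Delta$.

The number $N_j$ of unerased positions in coordinate $j$ is binomial with mean $\rho_jn$. Given the erasure patterns, this coordinate contributes entropy at least $\min\{N_j,\rho_jn\}\log|\mathbb F|$. Thus, $H(\tilde T^n|Z^n)=H(\tilde T^n)\ge nH(\tilde T)-O(\sqrt n)$, and the claim follows. ∎

### A. Proof of Theorem 1

*Inner code:* There is a sequence of function fields over $\mathbb F$ of genus $g$ with rational places $P_0,\dots,P_n$ such that $n\to\infty$ and $g/n\to\gamma$ [12]. For $d\ge0$, let $\mathcal L(d)$ be the Riemann-Roch space of $dP_0$. We use three standard facts [13]:

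- $\dim\mathcal L(d)\le d+1$;
- $\mathcal L(d)\mathcal L(d')\subseteq\mathcal L(d+d')$;
- evaluation at any $t\le d-2g+1$ of the places $P_1,\dots,P_n$ maps $\mathcal L(d)$ onto $\mathbb F^t$.

Independently for each coordinate $j$, draw a uniform element of $\mathcal L(\lceil\rho_jn\rceil+2g)$ and evaluate it at $P_1,\dots,P_n$. This defines $T_1^n,T_2^n,T_3^n$. Generate $Q^n,U_k^n,X_k^n$ letter by letter according to (3). Every letter then has the pmf (3).

An entry of $W_k$ of weighted degree $d$ yields the evaluation of an element of $\mathcal L(nd+o(n))$. Therefore,

$$H(W_k^n)\le n\kappa_k+o(n).\tag{6}$$

*Outer code:* Regard $n$ channel uses as one use of a DM-MWRC with inputs $\bar X_k^n=(T_k^n,X_k^n)$, where the channel ignores $T_k^n$ and the relay applies $f$ to each letter. Apply [1, Theorem 1] to it with auxiliaries $Q^n$ and $U_k^n$. This gives a restricted code for the original channel.

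*Analysis of the rates:* Write $Y=Y_{k+1}$. The four quantities (1) of the block channel are

$$H(Y^n|V^n,X_{k+1}^n,Q^n)-H(Y^n|\bar X_k^n,U_{k-1}^n,\bar X_{k+1}^n,Q^n)\tag{7}$$

with $V=(U_k,U_{k-1})$, $U_{k-1}$, $U_k$, and $\emptyset$, respectively. Here, we dropped $T_{k+1}^n$ from the first term and $U_k^n$ from the second. This is allowed because the users are independent given $Q^n$ and affect $Y^n$ only through their inputs.

Lemma 1 applies with $T=(T_k,T_{k-1})$ and $Z=(V,X_{k+1},Q)$. It bounds the first term of (7) from below by $nH(Y|Z)-n\Delta_k(V)-o(n)$. By (6), the second term is at most

$$n\kappa_k+nH(Y|W_k,\bar X_k,U_{k-1},\bar X_{k+1},Q)+o(n)=nH(Y|X_k,U_{k-1},X_{k+1},Q)-nG_k+o(n).$$

Thus, the block quantities are at least $nA_k',\dots,nD_k'$ up to $o(n)$. The inequalities in the theorem are strict, so $(nR_1,nR_2,nR_3)$ is achievable on the block channel for large $n$. ∎

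### B. Proof of Theorem 2

Fix a restricted code of length $n$, and in this proof let $R_k=\frac1nI(X_k^n;Y_{k+1}^n|X_{k+1}^n)$. The region $\mathcal R_{\rm HK}(f)$ is closed and stable under decreasing rates. By Fano's inequality, it therefore suffices to show that it contains $\frac12(R_1,R_2,R_3)$.

Let $Q$ be uniform on $[1:n]$, $X_k=X_{kQ}$, and $Y_k=Y_{kQ}$. The codewords are independent, so

$$R_k\le\tfrac1nI(X_k^n;Y_{k+1}^n|X_{k-1}^n,X_{k+1}^n)\le I(X_k;Y_{k+1}|X_{k-1},X_{k+1},Q).\tag{8}$$

Put $t_k=I(X_k;Y_{k+1}|X_{k+1},Q)$ and $j_k=R_k-t_k$.

*Separation:* Assume that $\frac12(R_1,R_2,R_3)\notin\mathcal R_{\rm HK}(f)$. Below, we specify nine pmfs, three for each $k$. The quantities (1) are linear under time sharing, and every mixture of the nine pmfs violates one of the defining inequalities at this point. By the minimax theorem, a single nonnegative combination of these inequalities is violated by all nine. After scaling,

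$$\Phi:=\sum_k\big(\lambda_k^AA_k+\lambda_k^BB_k+\lambda_k^CC_k+\lambda_k^DD_k\big)<1<\frac12\sum_kw_kR_k\tag{9}$$

for each of them, with nonnegative coefficients. Let $u_k=\lambda_k^B+\lambda_k^D$ and $v_k=\lambda_k^C+\lambda_k^D$. Each inequality in (2), and hence the combination, satisfies

$$\lambda_k^A+\lambda_k^C=v_{k+1},\qquad w_k=u_k+v_{k+1}.$$

Define $z_k=1-w_kR_k$ and $e_k=u_kt_k$. By (9), $z_1+z_2+z_3<1$.

*First pmf:* Take $U_{k-1}=U_k=\emptyset$ and $U_{k+1}=X_{k+1}$. By (8), the four quantities with index $k-1$ are at least $R_{k-1}$. Those with index $k$ equal $t_k$. Thus, $\Phi<1$ gives

$$w_kt_k<z_{k-1}.\tag{10}$$

*Second pmf:* Take $U_{k-1}=X_{k-1}$, $U_k=X_k$, and $U_{k+1}=\emptyset$. The four quantities with index $k+1$ are at least $R_{k+1}$, and $B_{k-1}=D_{k-1}=t_{k-1}$. Moreover, $D_k\ge B_k\ge R_k$ and $D_k\ge C_k=D_k-t_k\ge j_k$. Hence,

$$\max\{u_kR_k,\,v_kj_k\}<z_{k+1}-e_{k-1}.\tag{11}$$

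*Third pmf:* Let $Z=(X_k,X_{k+1})$, and use $Q'=(Q,Z)$ for time sharing. Take $U_k=U_{k+1}=\emptyset$ and $U_{k-1}=S_Q$, where $S_i$ is as in (5) with $Y=Y_k$ and $\tilde Y=Y_{k+1}$. Two inputs are constant given $Q'$, so the pmf has the required product form. Since the encoders are restricted, the outputs are independent of $(S_Q,Q)$ given the inputs.

By the definition of $R_k$ and by (8),

$$
\begin{aligned}
nR_k&\le nt_k+nH(Y_{k+1}|Q')-H(Y_{k+1}^n|Z^n),\\
nR_{k-1}&\le H(Y_k^n|Z^n)-nH(Y_k|X_{k-1},Q').
\end{aligned}
$$

Adding these and using (5) yields

$$R_{k-1}+j_k\le I(X_{k-1};Y_k|U_{k-1},Q')+I(U_{k-1};Y_{k+1}|Q').$$

The first term on the right is $A_{k-1}=C_{k-1}$, and the second is $C_k=D_k$. Also, $B_{k-1}=D_{k-1}\ge R_{k-1}$. So $\Phi\ge u_{k-1}R_{k-1}+v_k(R_{k-1}+j_k)$, which gives

$$v_kj_k<z_{k-1}.\tag{12}$$

*Contradiction:* Fix $k$, and put $a=z_{k-1}$, $b=z_{k+1}$, $b'=b-e_{k-1}$, and $\nu=\min\{a,b'\}$. These are positive by (10) and (11). Since $w_kR_k=1-z_k>a+b$, we may define $\mu=u_k/w_k$. With $\tau=w_kt_k$, we have $e_k=\mu\tau$, and (10)–(12) imply

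$$0\le\tau<a,\qquad \mu(a+b)<b',\qquad v_kj_k<\nu,\qquad w_kj_k>a+b-\tau>0 .$$

In particular, $\mu<1$ and $e_k<a$. We claim that

$$\nu b\,(a-\mu\tau)\le(1-\mu)\,ab'\,(a+b-\tau).\tag{13}$$

Both sides are affine in $\tau$, so it suffices to check $\tau=a$ and $\tau=0$. The first case follows from $\nu\le b'$. The second follows from

$$\nu b=\nu b'+\nu(b-b')\le b'(a+b-b')\le b'(1-\mu)(a+b).$$

As $(1-\mu)w_k=v_{k+1}$, (13) gives $v_kj_k\,b(a-e_k)<v_{k+1}j_k\,ab'$. Dividing by $j_kb'(a-e_k)>0$, we obtain

$$\frac{v_k\,z_{k+1}}{z_{k+1}-e_{k-1}}<\frac{v_{k+1}\,z_{k+2}}{z_{k+2}-e_k}.$$

The right-hand side is the left-hand side with $k$ replaced by $k+1$. This cannot hold for all three values of $k$. ∎

## IV. A DM-MWRC WITH BILINEAR INTERFERENCE

We now prove Theorem 3. Each input consists of $L$ blocks of very different lengths, and each block is masked by a bilinear function of the longer blocks. Under algebraic coding, the masks have small entropy per channel use. HK coding cannot avoid them without losing about half of the sum rate.

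### A. The Channel

Let $N=3L$, $\delta=N^{-2}$, and $\mathcal I_k=\{i\in[1:N]:i\equiv k \bmod 3\}$. Choose integers $h_{N-1},\dots,h_1$, in this order, such that

$$h_i\ge3\beta_i/\delta,\qquad\text{where }\beta_{N-1}=1,\quad\beta_i=1+h_{i+1}^4\beta_{i+1}.$$

Let $\pi$ be the pmf on $[1:N]$ with $\pi_{i+1}=\pi_i/h_i^2$, and let $\rho_i=\pi_i^2$. Fix a field $\mathbb F$ of square size $s$ with $2\gamma\le\rho_N$. In this section, logarithms are to base $s$.

The block lengths are $m_1=m$ and $m_{i+1}=h_i^4m_i$. Then, $c=\rho_im_i$ does not depend on $i$. Only $m$ remains free. We let it grow, and $c$ grows in proportion. For $i<N$, put

$$b_i=\sum_{j>i}m_j=\beta_im_{i+1},\qquad \ell_i=b_i/h_i^3=\beta_ih_im_i .$$

The masks come from the next lemma, whose counting step follows [14].

*Lemma 2:* Let $t$ divide $b$, and let $r=\lceil\sqrt{tb}\,\rceil+2$. There is a bilinear map $g:\mathbb F^b\times\mathbb F^b\to\mathbb F^{b/t}$ with the following property. If $\mu,\nu$ are measures on $\mathbb F^b$ of total mass at most 1 with point masses at most $\eta$, and the sets $\Lambda_x$ have size at most $s^d$ with $d\ge1$, then

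$$\sum_{x,y}\mu(x)\nu(y)\,1\{g(x,y)\in\Lambda_x\}\le\big(2\eta s^{td+r}\big)^{1/t}.$$

*Proof:* Draw $g$ uniformly. For linearly independent $x_1,\dots,x_t$, the map $y\mapsto(g(x_j,y))_{j\le t}$ is a uniform linear map of $\mathbb F^b$ to itself. There are at most $4s^{r(b-r)}$ subspaces of dimension $r$, and each lies in its kernel with probability $s^{-rb}$. There are at most $s^{tb}$ tuples, and $4s^{tb-r^2}<1$. So, for some $g$, all these kernels have dimension below $r$.

For this $g$, Jensen's inequality bounds the $t$-th power of the sum by

$$\sum_{x_1,\dots,x_t}\mu(x_1)\cdots\mu(x_t)\;\nu\{y:g(x_j,y)\in\Lambda_{x_j}\text{ for all }j\}.$$

Linearly dependent tuples have total mass at most $\eta s^t$. For any other tuple, the set of $y$ has at most $s^{td+r}$ elements. ∎

*Uplink:* The input $X_k$ consists of blocks $X^{(i)}\in\mathbb F^{m_i}$, $i\in\mathcal I_k$. Write $X_k^{>i}$ and $X_k^{\ge i}$ for its blocks with index $>i$ and $\ge i$. For $i<N$, let $g_i$ be the map of Lemma 2 with $(b,t)=(b_i,h_i^3)$. For $i\in\mathcal I_k$, define

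$$K_i=g_i\big((X_k^{>i},X_{k+1}^{>i}),\,X_{k-1}^{>i}\big),\qquad E_i=X^{(i)}+[\Gamma_iK_i],\qquad O_i=(\Gamma_i,E_i).$$

Here, both arguments of $g_i$ are padded with zeros, and $\mathbb F^{\ell_i}$ is identified with an extension field of $\mathbb F$. The channel draws $\Gamma_i$ uniformly from this field, and $[\cdot]$ keeps the first $m_i$ coordinates. Set $K_N=\Gamma_N=0$, so that $E_N=X^{(N)}$. The uplink draws an index $J_0\sim\pi$ and outputs $Y_0=(J_0,O_{J_0})$.

*Downlink:* Let $\mathcal X_0=\mathcal Y_0$. The downlink draws $J\sim\pi$. If the first component of $X_0$ equals $J$ and $J\in\mathcal I_k$, then $Y_{k+1}=X_0$. All other outputs are erasures. The variables $J_0$, $J$, and $\Gamma_i$ are independent and drawn afresh in each channel use.

*Lemma 3:* Let $S,S'$ be finite random variables that, jointly with the inputs, are independent of the channel randomness. Then, for every $f$,

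$$I(S;Y_{k+1}|S')\le\sum_{i\in\mathcal I_k}\rho_i\,I(S;O_i|S')+c,\tag{14}$$

and, for every $i$,

$$H(E_i|\Gamma_i,S)\ge H(X^{(i)}|S)-1,\tag{15}$$

$$H(E_i|\Gamma_i,S)\ge m_i\Pr\{p(K_i|S)\le s^{-m_i}\}-1.\tag{16}$$

*Proof:* For (14), reveal $(J_0,J)=(i,j)$ to the receiver. Only $j\in\mathcal I_k$ contributes. In that case, $Y_{k+1}$ is a function of $O_i$, so the pairs with $i=j$ contribute at most the sum in (14).

A pair with $i<j$ contributes at most $\pi_i\pi_jm_i\le c/h_i^2\le\delta c$. For $i>j$, the output takes at most $s^{\ell_j+m_j}+1$ values, so the pair contributes at most

$$\pi_i\pi_j(\ell_j+m_j+1)\le3\beta_jc/h_j\le\delta c.$$

There are at most $N^2=1/\delta$ pairs, which proves (14).

The other two bounds follow by universal hashing, as in [15]. Two distinct values of $(X^{(i)},K_i)$ give the same $E_i$ with probability at most $s^{-m_i}$ over $\Gamma_i$. By Jensen's inequality,

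$$H(E_i|\Gamma_i,S)\ge-\mathrm E\log\big(p(X^{(i)},K_i|S)+s^{-m_i}\big).$$

Bounding the joint probability by $p(K_i|S)$ gives (16). Bounding it by $p(X^{(i)}|S)$ gives (15), since $\mathrm E\log(1+s^{-m_i}/p(X^{(i)}|S))\le\log2$ by Jensen's inequality. ∎

### B. Proof of Parts 1) and 2)

Apply Corollary 2 with $f$ the identity, $X_k=T_k$, level $\rho_i$ on block $i$, and $W_k=(K_i)_{i\in\mathcal I_k}$. User $k+1$ receives $(i,O_i)$ with probability $\rho_i$ for each $i\in\mathcal I_k$. The vector $E_i$ is uniform given $(\Gamma_i,X_{k+1})$ and is determined by $(\Gamma_i,X_k,W_k)$. Hence, the mutual information in Corollary 2 equals $\sum_{i\in\mathcal I_k}\rho_im_i=Lc$.

For $i<N$, each of the $\ell_i$ entries of $K_i$ has weighted degree at most $4\rho_{i+1}$. Since $4\rho_{i+1}\ell_i=4\beta_ic/h_i^3\le\delta c$, we have $\kappa_k\le L\delta c$.

For any $S$ in (4), inequality (15) gives

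$$I(S;Y_{k+1}|X_{k+1})\le\sum_{i\in\mathcal I_k}\rho_i\big[I(S;X^{(i)}|X_{k+1})+1\big]\le I(S;\tilde T_k|X_{k+1})+1 .$$

The last step holds because the blocks are independent and block $i$ is unerased with probability $\rho_i$. So $\Delta_k(\emptyset)\le1$, and all rates $R_k<Lc-L\delta c-1$ are achievable. For large $m$, this proves part 1).

For any code, adaptive or not, Fano's inequality and memorylessness give

$$nR_k\le\sum_{t=1}^nI(X_{1t},X_{2t},X_{3t};Y_{k+1,t})+o(n).$$

By (14), each term is at most $(L+1)c$. This proves part 2). ∎

### C. Proof of Part 3)

Summing the second line of (2) over $k$ gives $2R_\Sigma\le\sum_k(A_k+D_k)$. It suffices to bound this sum for each value of $Q$, so let the three pairs $(U_k,X_k)$ be independent. By (14),

$$\sum_k(A_k+D_k)\le\sum_{i=1}^N\rho_i(a_i+d_i)+6c,\tag{17}$$

where, for $i\in\mathcal I_k$,

$$a_i=I(X_k;O_i|U_k,U_{k-1},X_{k+1}),\qquad d_i=I(X_k,U_{k-1};O_i|X_{k+1}).$$

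All $o(\cdot)$ terms below refer to $m\to\infty$ and are uniform over the pmf.

*Thresholds:* Define the following functions of $(U_k,X_k)$, with $\max\emptyset=0$:

$$
\begin{aligned}
\theta_k&=\max\{i\in[1:N]:p(X_k^{\ge i}|U_k)\le s^{-\delta m_i}\},\\
\sigma_k&=\max\{i\in[1:N]:\min\{p(X_k^{\ge i}),p(X_k^{\ge i}|U_k)\}\le s^{-\delta m_i}\}.
\end{aligned}
$$

Then, $\theta_k\le\sigma_k$. Let $\Theta$ collect the six thresholds. The pairs $(U_k,X_k)$ remain independent given $\Theta$. Let $a_i(\tau),d_i(\tau)$ be the above informations conditioned on $\Theta=\tau$. Since $H(\Theta)\le6\log(N+1)$,

$$a_i+d_i\le\mathrm E[a_i(\Theta)+d_i(\Theta)]+o(m).$$

Fix $i\in\mathcal I_k$. Both $a_i(\tau)$ and $d_i(\tau)$ are at most $m_i$. We improve this in three situations.

First, suppose $\theta_k<i$. Given $U_k$, the vector $X_k^{\ge i}$ then takes at most $s^{\delta m_i}$ values. As $O_i$ depends on $X_k$ only through this vector, $a_i(\tau)\le\delta m_i$.

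Second, suppose $\sigma_k,\sigma_{k-1}<i$. Then, $(X_k^{\ge i},X_{k-1}^{\ge i})$ takes at most $s^{2\delta m_i}$ values, and it determines $E_i$ given $(\Gamma_i,X_{k+1})$. So $d_i(\tau)\le2\delta m_i$.

Third, call block $i$ *masked* on the event

$$\mathcal E_i=\{\theta_{k-1}>i,\ \max\{\sigma_k,\sigma_{k+1}\}>i\}.$$

We claim that

$$\mathrm E\big[(a_i(\Theta)+d_i(\Theta))1_{\mathcal E_i}\big]=o(m).\tag{18}$$

*Proof of (18):* The event $\mathcal E_N$ is empty, so let $i<N$. Put $S=(U_k,X_k,U_{k-1},X_{k+1},\Theta)$. Both $a_i(\tau)$ and $d_i(\tau)$ are at most $m_i-H(E_i|\Gamma_i,S,\Theta=\tau)$. By (16), it suffices to show that

$$\Pr\big(\mathcal E_i\cap\{p(K_i|S)>s^{-m_i}\}\big)\to0.\tag{19}$$

Fix a value $u$ of $U_{k-1}$ and a value $\tau'$ of $(\theta_{k-1},\sigma_{k-1})$ with $\theta_{k-1}>i$. Given these, the law of $K_i$ given $S$ depends only on the first argument $x$ of $g_i$. Let $\Lambda_x$ be the set of its values with probability above $s^{-m_i}$, so that $|\Lambda_x|\le s^{m_i}$. Define

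$$
\begin{aligned}
\mu(x)&=\Pr\{(X_k^{>i},X_{k+1}^{>i})=x,\ \max\{\sigma_k,\sigma_{k+1}\}>i\},\\
\nu(y)&=\Pr\{X_{k-1}^{>i}=y,\ (\theta_{k-1},\sigma_{k-1})=\tau'\mid U_{k-1}=u\},
\end{aligned}
$$

and let $\eta_0=s^{-\delta m_{i+1}}$. The condition $\theta_{k-1}>i$ forces $p(X_{k-1}^{>i}|u)\le\eta_0$, so $\nu(y)\le\eta_0$.

Similarly, $\sigma_k>i$ forces $p(X_k^{>i})\le\eta_0$ or $p(X_k^{>i}|U_k)\le\eta_0$. Each alternative contributes mass at most $\eta_0$ to any given value of $X_k^{>i}$. The same holds for user $k+1$, so $\mu(x)\le4\eta_0$.

Apply Lemma 2 with $\eta=4\eta_0$, $d=m_i$, and $t=h_i^3$. Here, $td=m_{i+1}/h_i\le\delta m_{i+1}/3$ and $r=O(\sqrt m)$, so the bound tends to zero. Summing over the at most $(N+1)^2$ values of $\tau'$ and averaging over $u$ proves (19), and hence (18).

*Counting:* Put $\chi_i=0$ if block $i$ is masked, and otherwise

$$\chi_i=1\{\theta_k\ge i\}+1\{\max\{\sigma_k,\sigma_{k-1}\}\ge i\}.$$

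The three bounds together give

$$\sum_i\rho_i(a_i+d_i)\le c\,\mathrm E\sum_i\chi_i+3N\delta c+o(m).\tag{20}$$

Fix $\Theta$, and divide $[1:N]$ into $L$ groups of three consecutive indices. Each group holds one block of each user. At most six groups contain a threshold, and each of them contributes at most 6 to $\sum_i\chi_i$.

In any other group, call user $k$ *private* if $\theta_k$ lies above the group, and *silent* if $\sigma_k$ lies below it. A private user is not silent. The group contributes at most 3:

- If no user is private, every block contributes at most 1.
- If at least two users are private, at least two blocks are masked. The remaining one contributes at most 2.
- Suppose exactly one user is private, say user 1. Its block contributes at most 2, and the others at most 1 each. If users 2 and 3 are both silent, the block of user 3 contributes 0. Otherwise, the block of user 2 is masked.

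Thus, $\sum_i\chi_i\le3L+18$. With (17), (20), and $3N\delta\le1$, we obtain $2R_\Sigma\le(3L+25)c+o(m)$. For large $m$, this proves part 3). ∎

## V. DISCUSSION

With restricted encoders, the worst-case loss of the region in [1] is exactly a factor of two, both for the whole region and for the sum rate. The bound in Section IV-C holds separately for every value of $Q$ and every $f$. It therefore persists if the relay mapping may depend on the time-sharing variable.

The construction makes use of all three users. The mask at each receiver depends on that receiver's own codeword, and the last case of the count relies on this.

The alphabets in Theorem 3 are very large, and we make no claim of a gain for Gaussian channels with amplify-and-forward relaying. Nor do we claim that Theorem 1 gives the restricted capacity region in general. Finally, Theorem 2 does not cover adaptive encoders. Their relative gain vanishes on the channels of Theorem 3 as $L$ grows, but the general question about feedback raised in [1] is not settled here.

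## REFERENCES

[1] B. Matthiesen and E. A. Jorswieck, "Instantaneous relaying for the 3-way relay channel with circular message exchanges," in *Proc. Asilomar Conf. Signals, Syst., Comput.*, 2015, arXiv:1511.07338.

[2] D. Gündüz, A. Yener, A. Goldsmith, and H. V. Poor, "The multiway relay channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] T. S. Han and K. Kobayashi, "A new achievable rate region for the interference channel," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[4] B. Matthiesen and E. A. Jorswieck, "Optimal resource allocation for non-regenerative multiway relaying with rate splitting," in *Proc. IEEE SPAWC*, 2018.

[5] L. Zhou and W. Yu, "On the capacity of the K-user cyclic Gaussian interference channel," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," in *Proc. IEEE ISIT*, 2015, arXiv:1502.02589.

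[7] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[8] A. Padakandla, A. G. Sahebi, and S. S. Pradhan, "An achievable rate region for the 3-user interference channel based on coset codes," arXiv:1403.4583.

[9] H. Chen and R. Cramer, "Algebraic geometric secret sharing schemes and secure multi-party computations over small fields," in *Proc. CRYPTO*, 2006.

[10] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[11] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[12] A. Garcia and H. Stichtenoth, "A tower of Artin-Schreier extensions of function fields attaining the Drinfeld-Vladut bound," *Invent. Math.*, vol. 121, 1995.

[13] H. Stichtenoth, *Algebraic Function Fields and Codes*, 2nd ed. Springer, 2009.

[14] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

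[15] R. Impagliazzo, L. A. Levin, and M. Luby, "Pseudo-random generation from one-way functions," in *Proc. ACM STOC*, 1989.
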